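# Denoising Score Matching in Function Space from Jensen's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion models on function space are trained by denoising. The main theorem of Lim et al. (2023) justifies this: the score matching loss and the denoising loss differ by a constant. Their proof differentiates a mixture density under the integral sign, and related results add hypotheses to justify that step. We remove the step. By Jensen's inequality the posterior mean is a subgradient of the log-density, so it equals the gradient. For arbitrary corruption kernels with a Gaussian reference measure, we use one integration by parts on the real line instead. Lim et al. also state the theorem for an arbitrary reference measure. We show that this last statement can fail, and we prove it for exactly those reference measures for which it is true.

## 1 Introduction

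Score-based generative models need the logarithmic derivative, or score, of a noisy version of the data distribution. Denoising score matching (Vincent, 2011) learns it by regression on pairs of clean and noisy samples. Lim et al. (2023, Theorem 2) extend this principle to a Hilbert space. There a sample $u$ is observed as $v=u+\eta$, the noise $\eta$ has a Gaussian law $\mu_0$, and $v$ has density $e^\Phi$ relative to $\mu_0$. The score is the gradient of $\Phi$ along the Cameron–Martin space $K$ of $\mu_0$.

Their proof writes $e^\Phi$ as a mixture of conditional densities, expands both losses, and transforms one cross term into the other in nine steps. One step moves the derivative inside the mixture by the Leibniz rule, whose hypotheses are not checked. The analytic content of the theorem lies in that step.

**Our approach** replaces it by the inequality
$$
\langle \mathbb E[u\mid v],h\rangle_K\le \log\mathbb E\big[e^{\langle u,h\rangle_K}\mid v\big]=\Phi(v+h)-\Phi(v),\qquad h\in K .
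$$
The left side is linear in $h$ and meets the right side at $h=0$, so it is the derivative of the right side.

The contributions are as follows.

1. We prove Theorem 2 of Lim et al., together with their measure equivalence theorem, without exchanging a limit and an integral (Theorem 1). The whole argument is Appendix B.1.
2. We prove their extension to general corruption kernels, with a Gaussian reference measure, using neither the Leibniz rule nor a formula for the mixture density (Theorem 2).
3. We determine the reference measures for which that extension holds (Theorem 3), so that no valid case of their statement is left out.

The three proofs are independent of one another and use no result of Lim et al.

## 2 Related Works

The identification of the score with a posterior mean is Tweedie's formula (Robbins, 1956). The closest infinite-dimensional results are the following two. Zakai (2005, Proposition 4.1) proves the formula on abstract Wiener space by dominated convergence, for signals that take values in the dual space and have exponential moments. Yao et al. (2025, Theorem 3.1) prove it on Banach spaces, assuming that the derivatives of the conditional densities have an integrable majorant. Theorem 1 needs none of these assumptions.

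Pidstrigach et al. (2024) and Baker et al. (2026) define the score through a conditional expectation. Their denoising identities then follow by orthogonal projection, which is also our last step, but this does not identify the score with the gradient of $\Phi$. Greco (2025) makes such an identification by Malliavin calculus, for data of finite entropy relative to the Gaussian measure.

The ideas we combine are classical. Efron (2011) reads the log-density ratio as a cumulant generating function of the posterior, and García Trillos and Sen (2023, Appendix B) record its convexity. Bounding a marginal log-likelihood from below by Jensen's inequality underlies the EM algorithm (Dempster et al., 1977), where the tangency of the bound is well known (Lange, 1995). Our observation is that along $K$ this bound is exactly linear, so tangency proves the theorem with no integral left to differentiate. We know of no earlier proof of the function-space theorem by this route.

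Theorem 2 uses the integration by parts of Stein (1981) and Hyvärinen (2005), which also characterizes logarithmic derivatives of measures (Bogachev, 2010). The relations among the explicit, implicit and denoising losses are discussed by Huang et al. (2021) and Benton et al. (2022). The closability condition in Theorem 3, and the fact that it can fail, come from the theory of Dirichlet forms (Albeverio and Röckner, 1990).

## 3 Background: Gaussian Measures and Least Squares

Let $H$ be a real separable Hilbert space and let $\mu_0=N(0,C)$, where $C$ is self-adjoint, non-negative and trace-class. Let $\lambda_j$ be the positive eigenvalues of $C$, with orthonormal eigenvectors $\varphi_j$. The Cameron–Martin space $K=C^{1/2}(H)$ has inner product and orthonormal basis
$$
\langle u,h\rangle_K=\sum_j\lambda_j^{-1}\langle u,\varphi_j\rangle\langle h,\varphi_j\rangle,\qquad e_j=\lambda_j^{1/2}\varphi_j .
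$$
We use two textbook facts.

**The Cameron–Martin formula** (Bogachev, 1998, Section 2.4). For $u\in K$, the measure $N(u,C)$ has density $e^{\Psi(\cdot\,;u)}$ relative to $\mu_0$, where
$$
\Psi(w;u)=\sum_j\lambda_j^{-1}\langle u,\varphi_j\rangle\langle w,\varphi_j\rangle-\tfrac12|u|_K^2
$$
and the series converges for $\mu_0$-almost every $w$.

We read the series as the upper limit of its partial sums. Then $\Psi$ is jointly Borel and, with the values $\pm\infty$ allowed,
$$
\Psi(w+h;u)=\Psi(w;u)+\langle u,h\rangle_K\qquad\text{for all } w\in H,\ u,h\in K. \tag{1}
$$
In particular, the conditional score $\nabla\Psi(w;u)$ equals $u$ wherever $\Psi$ is finite.

**Conditional expectation is an orthogonal projection.** If $X$ and $G(v)$ are square integrable with values in a separable Hilbert space, then
$$
\mathbb E|X-G(v)|^2=\mathbb E\big|\mathbb E[X\mid v]-G(v)\big|^2+\mathbb E\big|X-\mathbb E[X\mid v]\big|^2. \tag{2}
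$$

## 4 Denoising Score Matching without the Leibniz Rule

### 4.1 Gaussian Perturbations

Let $\mu$ be a probability measure on $H$ with $\mu(K)=1$. Take independent $u\sim\mu$ and $\eta\sim\mu_0$, and let $\nu$ be the law of $v=u+\eta$.

**Theorem 1 (Denoising Score Matching).** *The measures $\nu$ and $\mu_0$ are equivalent. Let $\Phi:H\to\mathbb R$ be any Borel version of $\log(d\nu/d\mu_0)$. Suppose that $\Phi$ is Gateaux differentiable along $K$ at $\mu_0$-almost every point, and that $\mathbb E|u|_K^2<\infty$. Then $\nabla\Phi(v)=\mathbb E[u\mid v]$ almost surely, and every $G\in L^2(\nu;K)$ satisfies*
$$
\mathbb E|u-G(v)|_K^2=\mathbb E|\nabla\Phi(v)-G(v)|_K^2+\mathbb E|u-\nabla\Phi(v)|_K^2 . \tag{3}
$$
*The last term is finite and does not depend on $G$. Hence the denoising and score matching losses have the same minimizers over any family $\{G_\theta\}\subset L^2(\nu;K)$.*

The proof is in Appendix B.1. Every hypothesis is among those of Lim et al. They assume Fréchet differentiability of $\Phi$ along $K$, and the moment condition is their square integrability of $\nabla\Psi=u$. They also assume that $\nabla\Phi$ is square integrable, which here is a conclusion.

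### 4.2 Smoothing Operators, Noise Scales and Conditional Sampling

The variants in Lim et al. follow by substitution. For $v=Au+\eta$ with $Au\in K$ almost surely, apply Theorem 1 to the law of $Au$. For several noise scales, apply it at each scale. For sampling conditionally on an observation $y$, apply it to $\mu(\cdot\mid y)$ and integrate (3) over $y$.

### 4.3 General Perturbations

Appendix B.2 of Lim et al. allows any joint law of $(u,v)$ on $H\times H$, any reference probability measure $\mu_0$, and any Hilbert space $E$ of directions continuously embedded in $H$. In this setting $\nabla$ is the gradient along $E$. Let $C^1_E$ be the space of Borel functions $f:H\to\mathbb R$ such that $h\mapsto f(w+h)$ is continuously differentiable on $E$ for every $w$.

Write $\mu$ and $\nu$ for the laws of $u$ and $v$, and $\gamma^u$ for the law of $v$ given $u$. We call the perturbation *admissible* when it meets their hypotheses:

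- $\nu=e^\Phi\mu_0$ with $\Phi\in C^1_E$;
- $\gamma^u=e^{\Psi(\cdot\,;u)}\mu_0$ with $\Psi(\cdot\,;u)\in C^1_E$ for $\mu$-almost every $u$, where $\Psi$ is jointly Borel;
- $\nabla\Phi(v)$ and $\nabla\Psi(v;u)$ are square integrable.

The assertion to be proved is that, for all $G\in L^2(\nu;E)$,
$$
\mathbb E|\nabla\Psi(v;u)-G(v)|_E^2=\mathbb E|\nabla\Phi(v)-G(v)|_E^2+\mathbb E|\nabla\Psi(v;u)-\nabla\Phi(v)|_E^2 . \tag{4}
$$

**Theorem 2 (General Perturbations).** *Let $\mu_0=N(0,C)$ and let $E\cap K$ be dense in $E$, for example $E=K$. Then (4) holds for every admissible perturbation.*

The proof is in Appendix B.2. Integration by parts expresses the score of a measure through a quantity that is linear in the measure, and such a quantity can be averaged over $u$.

### 4.4 General Reference Measures

For arbitrary $\mu_0$ and $E$, identity (4) needs a further hypothesis. Call $\nabla$ *closable* if
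$$
f_n\in C^1_E,\quad f_n\to0\text{ in }L^2(\mu_0),\quad \nabla f_n\to g\text{ in }L^2(\mu_0;E)\quad\Longrightarrow\quad g=0 .
$$

**Theorem 3 (Reference Measures).** *Let $\mu_0$ be any Borel probability measure on $H$.*

*(a) If $\nabla$ is closable, then (4) holds for every admissible perturbation.*

*(b) Otherwise there are an admissible perturbation and a field $g\in L^2(\nu;E)$ such that, over the family $G_\theta=\theta g$ with $\theta\in\mathbb R$, score matching has the unique minimizer $\theta=0$ and denoising has the unique minimizer $\theta=1$.*

The proof is in Appendix B.3. Appendix C shows that case (b) occurs on $\mathbb R$, even for a reference measure equivalent to $N(0,1)$. By Theorems 1 and 2, this does not affect the Gaussian models that Lim et al. use.

## 5 Discussion and Conclusions

In the setting of Theorem 1, the usual proof can be completed without extra assumptions. One uses the Cameron–Martin formula to show that the posterior has exponential moments in each direction. These moments dominate the difference quotients of the conditional densities. One then passes to the limit under the integral and converts derivatives of densities back into derivatives of logarithms. Our proof keeps the first step and the final projection, and replaces everything between them by Jensen's inequality.

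The Jensen argument relies on the linearity in (1). Without that linearity, integration by parts serves for Gaussian reference measures, and closability is the exact condition in general.

## References

- S. Albeverio and M. Röckner. Classical Dirichlet forms on topological vector spaces: closability and a Cameron–Martin formula. *J. Funct. Anal.* 88, 1990.
- E. L. Baker, A. Denker and J. Frellsen. Supervised guidance training for infinite-dimensional diffusion models. arXiv:2601.20756, 2026.
- J. Benton, Y. Shi, V. De Bortoli, G. Deligiannidis and A. Doucet. From denoising diffusions to denoising Markov models. arXiv:2211.03595, 2022.
- V. I. Bogachev. *Gaussian Measures*. AMS, 1998.
- V. I. Bogachev. *Differentiable Measures and the Malliavin Calculus*. AMS, 2010.
- A. P. Dempster, N. M. Laird and D. B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *J. R. Stat. Soc. B* 39, 1977.
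- B. Efron. Tweedie's formula and selection bias. *J. Amer. Statist. Assoc.* 106, 2011.
- N. García Trillos and B. Sen. A new perspective on denoising based on optimal transport. arXiv:2312.08135, 2023.
- G. Greco. A Malliavin-Gamma calculus approach to score based diffusion generative models for random fields. arXiv:2505.13189, 2025.
- C.-W. Huang, J. H. Lim and A. Courville. A variational perspective on diffusion-based generative models and score matching. arXiv:2106.02808, 2021.
- A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR* 6, 2005.
- K. Lange. A gradient algorithm locally equivalent to the EM algorithm. *J. R. Stat. Soc. B* 57, 1995.
- J. H. Lim, N. B. Kovachki, R. Baptista, et al. Score-based diffusion models in function space. arXiv:2302.07400, 2023.
- J. Pidstrigach, Y. Marzouk, S. Reich and S. Wang. Infinite-dimensional diffusion models. *JMLR* 25, 2024.
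- H. Robbins. An empirical Bayes approach to statistics. *Proc. Third Berkeley Symposium*, 1956.
- C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1981.
- P. Vincent. A connection between score matching and denoising autoencoders. *Neural Computation* 23, 2011.
- J. Yao, A. Mammadov, J. Berner, G. Kerrigan, J. C. Ye, K. Azizzadenesheli and A. Anandkumar. Guided diffusion sampling on function spaces with applications to PDEs. arXiv:2505.17004, 2025.
- M. Zakai. On mutual information, likelihood-ratios and estimation error for the additive Gaussian channel. arXiv:math/0409548, 2005.

## Appendix A. Notation

We identify a Hilbert space of directions with its dual by the Riesz isometry, which leaves the losses unchanged. Thus
$$
\partial_hf(w)=\tfrac{d}{dt}f(w+th)\big|_{t=0}=\langle\nabla f(w),h\rangle_E ,
$$
with $E=K$ in Theorem 1. Derivatives of $\Psi$ act on its first argument. The space $E$ is separable because the adjoint of its embedding into $H$ has dense range. Gradients are measurable because their coordinates are limits of difference quotients. We write $\|\cdot\|_2$ for the norm of $L^2(\mu_0)$ or $L^2(\mu_0;E)$.

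## Appendix B. Proofs of Theorems

### B.1 Gaussian perturbations

**Proof of Theorem 1.** By the Cameron–Martin formula, $(u,v)$ has the almost everywhere positive density $e^\Psi$ relative to $\mu\otimes\mu_0$. So $\nu$ has the almost everywhere positive density
$$
p(w)=\int e^{\Psi(w;u)}\,\mu(du)
$$
relative to $\mu_0$, which proves the equivalence. The law of $u$ given $v$ is $e^{\Psi(v;u)}\mu(du)/p(v)$.

Fix $h\in K$. Given $u$, the laws of $v$ and $v+h$ are $N(u,C)$ and $N(u+h,C)$, both absolutely continuous with respect to $\mu_0$. Hence, almost surely, $p=e^\Phi$ at both $v$ and $v+h$. Jensen's inequality and (1) give, almost surely,
$$
\langle\mathbb E[u\mid v],h\rangle_K\le\log\mathbb E\big[e^{\langle u,h\rangle_K}\mid v\big]=\log\frac{p(v+h)}{p(v)}=\Phi(v+h)-\Phi(v).
$$
Apply this to the countably many vectors $h=\pm e_j/n$, multiply by $n$, and let $n\to\infty$:
$$
\pm\langle\mathbb E[u\mid v],e_j\rangle_K\le\pm\langle\nabla\Phi(v),e_j\rangle_K\qquad\text{for all } j .
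$$
Thus $\mathbb E[u\mid v]=\nabla\Phi(v)$, and (3) is (2) with $X=u$. ∎

### B.2 General perturbations

**Proof of Theorem 2.** Fix $h\in E\cap K$ with $|h|_K=1$. Let $\xi(w)$ be a Borel version of the series $\sum_j\lambda_j^{-1}\langle h,\varphi_j\rangle\langle w,\varphi_j\rangle$, which converges in $L^2(\mu_0)$. Put $y(w)=w-\xi(w)h$. Under $\mu_0$, the variable $\xi$ is standard normal and $\int\xi(w)\,w\,d\mu_0=h$. So $\xi$ and $y$ are jointly Gaussian and uncorrelated, hence independent.

For $a\in C_c^1(\mathbb R)$ and a Borel set $B\subset H$, define the bounded functions
$$
f=a(\xi)\mathbf 1_B(y),\qquad f^*=\big(\xi a(\xi)-a'(\xi)\big)\mathbf 1_B(y).
$$
Let $\rho=e^\phi\mu_0$ be any probability measure with $\phi\in C^1_E$ and $\partial_h\phi\in L^1(\rho)$. For fixed $y$, integration by parts gives
$$
\int_{\mathbb R} a(t)\,\partial_h\phi(y+th)\,e^{\phi(y+th)-t^2/2}\,dt=\int_{\mathbb R}\big(ta(t)-a'(t)\big)\,e^{\phi(y+th)-t^2/2}\,dt .
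$$
Integrating over $y\in B$, against the law of $y$ under $\mu_0$, yields
$$
\int f\,\partial_h\phi\,d\rho=\int f^*\,d\rho .
$$
The function $f^*$ does not depend on $\rho$. Take $\rho=\gamma^u$ and average over $u$, then take $\rho=\nu$:
$$
\mathbb E\big[f(v)\,\partial_h\Psi(v;u)\big]=\mathbb E f^*(v)=\mathbb E\big[f(v)\,\partial_h\Phi(v)\big].
$$
By bounded convergence, the outer terms also agree when $f$ is the indicator of $\{\xi\in I,\ y\in B\}$ for an open interval $I$. These sets form a $\pi$-system containing $H$. They generate the Borel sets because $w=y+\xi h$. Therefore $\mathbb E[\partial_h\Psi(v;u)\mid v]=\partial_h\Phi(v)$.

Countably many such $h$ span a dense subspace of $E$, so $\mathbb E[\nabla\Psi(v;u)\mid v]=\nabla\Phi(v)$. Now apply (2). ∎

### B.3 General reference measures

**Proof of Theorem 3(a).** Put $P_u=e^{\Psi(\cdot\,;u)}$. The pair $(u,v)$ has density $P_u(w)$ relative to $\mu\otimes\mu_0$, so $\int P_u\,\mu(du)=e^\Phi$ almost everywhere. The integral $b=\int\nabla P_u\,\mu(du)$ exists almost everywhere, since
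$$
\iint|\nabla P_u|_E\,d\mu\,d\mu_0=\mathbb E|\nabla\Psi(v;u)|_E<\infty .
$$
Moreover $\mathbb E[\nabla\Psi(v;u)\mid v]=e^{-\Phi(v)}b(v)$. By (2), it suffices to show that $b=e^\Phi\nabla\Phi$.

Draw $u_1,u_2,\dots$ independently from $\mu$ and put $p_n=\frac1n\sum_{i\le n}P_{u_i}$. By the strong law of large numbers in $\mathbb R$ and in $E$, together with Fubini's theorem, we can fix a realization such that:

- each $p_n$ is a positive probability density in $C^1_E$;
- $p_n\to e^\Phi$ and $\nabla p_n\to b$ almost everywhere;
- $M=\sup_n\frac1n\sum_{i\le n}\int|\nabla\Psi(\cdot\,;u_i)|_E^2\,P_{u_i}\,d\mu_0$ is finite.

The Cauchy–Schwarz inequality gives
$$
4\|\nabla\sqrt{p_n}\|_2^2=\int\frac{|\nabla p_n|_E^2}{p_n}\,d\mu_0\le M .
$$
So the pairs $(\sqrt{p_n},\nabla\sqrt{p_n})$ are bounded in $L^2$ and converge almost everywhere to $(e^{\Phi/2},\frac12e^{-\Phi/2}b)$. They therefore converge weakly to this pair.

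The weak and norm closures of a linear subspace coincide, so the limit lies in the closure of the graph of $\nabla$ in $L^2(\mu_0)\times L^2(\mu_0;E)$. The pair $(e^{\Phi/2},\frac12e^{\Phi/2}\nabla\Phi)$ lies in the graph itself. The two pairs have the same first component, so closability makes their second components equal. Hence $b=e^\Phi\nabla\Phi$. ∎

**Proof of Theorem 3(b).** Take $f_n\in C^1_E$ with $f_n\to0$ and $\nabla f_n\to g\ne0$ in $L^2$. Put $\varepsilon_n=\|f_n\|_2^{1/2}+1/n$. The functions $\varepsilon_n\sin(f_n/\varepsilon_n)$ tend to zero uniformly. Their gradients $\cos(f_n/\varepsilon_n)\nabla f_n$ still tend to $g$ in $L^2$, because $f_n/\varepsilon_n\to0$ in measure. Replace $f_n$ by these functions, subtract their means, and pass to a subsequence. We may then assume that
$$
\int f_n\,d\mu_0=0,\qquad \sup|f_n|\le2^{-n-3},\qquad\|\nabla f_n-g\|_2\le2^{-n}.
$$
Set $f_0=0$ and $P_n=1+2^n(f_n-f_{n-1})$ for $n\ge1$. Each $P_n$ is a probability density with $P_n\ge\frac12$.

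Choose distinct points $u_n\in H$, and let $\mu\{u_n\}=2^{-n}$ and $\Psi(\cdot\,;u_n)=\log P_n$. By telescoping, $\sum_n2^{-n}P_n=1$ everywhere, so $\nu=\mu_0$ and we take $\Phi=0$. The perturbation is admissible because
$$
\mathbb E|\nabla\Psi(v;u)|_E^2\le2\sum_n2^n\|\nabla f_n-\nabla f_{n-1}\|_2^2<\infty .
$$
Telescoping once more,
$$
\mathbb E\langle\nabla\Psi(v;u),g(v)\rangle_E=\sum_n\int\langle\nabla f_n-\nabla f_{n-1},g\rangle_E\,d\mu_0=\|g\|_2^2 .
$$
For $G_\theta=\theta g$, the score matching loss is thus $\theta^2\|g\|_2^2$, while the denoising loss is $(\theta-1)^2\|g\|_2^2$ plus a constant. ∎

## Appendix C. Example of a Non-closable Gradient

Let $H=E=\mathbb R$. Choose smooth functions $b_n\ge0$ of period $1/n$ and mean one, each vanishing outside a proportion $2^{-n}$ of its period. By the Borel–Cantelli lemma, $S=\sum_nb_n^2$ is finite almost everywhere. Let $\mu_0$ have density $c/(1+S)$ relative to $N(0,1)$, where $c$ is the normalizing constant. Then $\mu_0$ is equivalent to $N(0,1)$, and $\sum_n\|b_n\|_2^2\le c$.

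The functions $f_n(x)=\int_0^x(1-b_n(t))\,dt$ satisfy $|f_n|\le1/n$, while $f_n'=1-b_n\to1$ in $L^2(\mu_0)$. So $\nabla$ is not closable, and Theorem 3(b) applies with the constant fields $G_\theta=\theta$.
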